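# UNIFORM APPROXIMATION OF NONLINEAR FILTERS WITHOUT MIXING KERNELS: REGULARIZED PARTICLE FILTERS FOR HYPERBOLIC SIGNALS

Claude

*Autonomous unpublished manuscript*

Le Gland and Oudjane proved that regularized particle filters converge uniformly in time when the filtering kernels are mixing. We prove uniform convergence for signals that may have no noise at all. The signal follows a smooth map with a topologically mixing hyperbolic attractor, perturbed by arbitrary small bounded noise or by none. The initial density and the test functions are smooth, and the log-likelihoods have uniformly bounded derivatives. With $N$ particles and bandwidth $h$, the error is $O(h^2+(Nh^d)^{-1/2})$ up to logarithms, where $d$ is the *unstable* dimension. For the post-regularized filter, the resulting exponent $2/(4+d)$ cannot be improved over this class of models. With more smoothness, extrapolation in $h$ gives any exponent below $1/2$.

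*Key words and phrases.* Nonlinear filter, particle filter, regularizing kernel, stability, mixing, hyperbolic attractor.

**1. Introduction.** A particle filter runs for a long time with a fixed number $N$ of particles, so its error has to be controlled uniformly in time. Del Moral and Guionnet [8] derived such control from the stability of the optimal filter. Le Gland and Oudjane [12] obtained it with the Hilbert metric. They assumed that the kernels $R_k(x,dx')=Q_k(x,dx')\Psi_k(x')$, which combine the signal transitions and the likelihoods, are mixing:

$$\varepsilon\lambda_k\le R_k(x,\cdot)\le\varepsilon^{-1}\lambda_k\qquad\text{for all }x. \tag{1}$$

Their weak error bound is of order $N^{-1/2}$ for the interacting particle filter (IPF). Under further smoothness conditions, it is of order $N^{-1/2}+h^2$ for two regularized particle filters (RPF) with bandwidth $h$.

Condition (1) has since been relaxed in several ways. Van Handel [17] proved consistency of time averages for ergodic signals. Whiteley [19] and Douc, Moulines and Olsson [10] controlled the asymptotic variance on noncompact spaces. Recently, Del Moral and Gerber [6] obtained perturbation bounds for unstable signals, and Del Moral, Gerber and Jasra [7] reached the uniform rate $N^{-1/2}$ for homogeneous models under Lyapunov conditions. These results use either a local minorization of the transition kernel or ergodicity in total variation. A noise-free chaotic signal has neither property. Yet the collapse of the IPF for noise-free signals is one of the reasons why regularization was introduced [12, 14].

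For such signals, Bröcker and Del Magno [2] (expanding maps) and Oljača, Kuna and Bröcker [15] (hyperbolic attractors) proved that the exact filter forgets smooth initial conditions exponentially fast. These are the closest earlier results. They give no bound for particle approximations, which are not smooth and which perturb the dynamics. Carrassi et al. [3] observed numerically that the number of particles needed depends on the dimension of the unstable-neutral subspace. We know of no published time-uniform rate for the RPF in this setting.

We consider a smooth map with a topologically mixing hyperbolic attractor of unstable dimension $d$, perturbed by small bounded noise, possibly zero. Suppose that the initial density is $C^3$ and supported in a trapping region, and that the log-likelihoods are uniformly $C^3$. We prove that both RPFs of [12] then satisfy, for small $h$ and for $C^3$ test functions,

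$$\sup_n\mathbb E|\langle\mu_n^{N,h}-\mu_n,\phi\rangle|\le C\|\phi\|_3\Big[h^2+\frac{\log^{9/2}(1/h)}{\sqrt{Nh^d}}\Big]. \tag{2}$$

This gives the rate $N^{-2/(4+d)}$ up to logarithms, whatever the dimension of the state. An example shows that the exponent is optimal over the class for the post-RPF. With $2s+1$ derivatives, a linear combination of $s$ filters has exponent $2s/(4s+d)$. The condition on the likelihoods holds for every observation sequence under Student or logistic noise, but only for bounded sequences under Gaussian noise.

The proof has two parts. The first shows that (1) survives when it is tested only on measures and functions that the dynamics have had time to regularize. For this we transport pseudo-orbits along a least squares shadowing vector field. The ingredients are the operator description of hyperbolicity [13], least squares shadowing [18], the decay of inverses of band matrices [9], and integration by parts in the manner of Malliavin calculus and of linear response theory [16]. The second part is an error bound for general particle filters. It contains the uniform bound of [12] for the IPF, but the worst-case lower bound supplied by mixing now enters only through a logarithm in a threshold on $N$.

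Section 2 describes the model and the filters. The substitute for mixing is established in Section 3, and Section 4 uses it to prove stability with respect to the initial condition and the bandwidth. Section 5 contains the general particle bound. In Section 6 we prove (2) and the lower bound.

**2. Optimal filter for hyperbolic signals.** Let $E=\mathbb T^{m'}\times\mathbb R^{m-m'}$, with $0\le m'\le m$ and $\mathbb T=\mathbb R/\mathbb Z$. The hidden state satisfies

$$X_k=f(X_{k-1})+W_k,\qquad X_0\sim\mu_0, \tag{3}$$

where $X_0,W_1,W_2,\dots$ are independent. Its transition kernel is $Q_k$. The observations $Y_k$ come through a memoryless channel with likelihood functions $\Psi_k$. They are held fixed, and $\mathbb E$ averages over the randomness of the algorithm only.

We use the following notation.

- $\|\phi\|_q$ is the supremum of $|\phi|$ and of its derivatives up to order $q$. For $q=1$, Lipschitz functions are allowed. The notation $\|\cdot\|$ stands for the supremum norm or the total variation norm.
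- $f'$ is the Jacobian matrix of $f$, and $B(x,h)$ is a closed ball.
- Kernels act on functions by $Rv$ and on measures by $\mu R$. Densities are identified with measures.
- $\bar R(\mu)=\mu R/\langle\mu,R1\rangle$, and $R_{k,n}=R_{k+1}\cdots R_n$, with $R_{n,n}=I$.

The optimal filter is $\mu_n=\bar R_{0,n}(\mu_0)$, where $R_kv=Q_k(\Psi_kv)$.

ASSUMPTION H (Hyperbolic attractor). The map $f:E\to E$ is $C^\infty$. There is a nonempty compact set $D$ with $f(D)\subset\operatorname{int}D$, on which $f'$ is invertible. The restriction of $f$ to $\Lambda=\bigcap_jf^j(D)$ is topologically mixing. There are constants $C_f$ and $\vartheta<1$ such that every two-sided orbit $(z_j)$ in $\Lambda$ carries projections $\Pi_j$ of rank $m-d$, with $f'(z_j)\Pi_j=\Pi_{j+1}f'(z_j)$ and

$$|(f^i)'(z_j)\Pi_j|\le C_f\vartheta^i,\qquad|[(f^i)'(z_j)]^{-1}(I-\Pi_{j+i})|\le C_f\vartheta^i\qquad(i\ge0).$$

Examples are expanding maps and Anosov diffeomorphisms of tori, and solenoids. Since $f(\Lambda)=\Lambda$, every point of $\Lambda$ lies on a two-sided orbit.

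ASSUMPTION W (Small noise). $|W_k|\le\sigma$, where $\sigma>0$ is fixed in Section 3 and depends only on $f$ and $D$.

The laws of the $W_k$ are otherwise arbitrary, and $W_k=0$ is allowed.

ASSUMPTION S$_r$ (Smoothness, $r\ge3$). The distribution $\mu_0$ has a $C^r$ density vanishing outside $D$. Up to a positive constant factor, $\Psi_k=e^{\psi_k}$ on $D$, where $\psi_k\in C^r(E)$ and $\sup_k\|\psi_k\|_r\le A<\infty$.

Constant factors and values outside $D$ play no role, so we take $\Psi_k=e^{\psi_k}$. Except in Section 5, these three assumptions are in force. Positive constants $c,C$ may depend on $f,D,A,r,\mu_0$ and on the kernel $K$ below. They never depend on time indices, on $N$ or $h$, on the noise laws, or otherwise on the observations.

Let $K$ be a symmetric Lipschitz probability density supported in the unit ball, and let $K_h=h^{-m}K(\cdot/h)$. Write $S^N(\mu)$ for the empirical distribution of an $N$-sample from $\mu$. The IPF and the RPFs of [12] all have the form

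$$\pi_0^N=\mu_0,\qquad\eta_k^N=S^N(\pi_{k-1}^NQ_k),\qquad\pi_k^N=\bar J_k(\eta_k^N), \tag{4}$$

with

$$J_kv=\Psi_kv\ \ \text{(IPF)},\qquad J_kv=K_h*(\Psi_kv)\ \ \text{(pre-RPF)},\qquad J_kv=\Psi_k\,(K_h*v)\ \ \text{(post-RPF)}.$$

For either RPF we write $\mu_n^{N,h}=\pi_n^N$, $R_k^h=Q_kJ_k$ and $\mu_n^h=\bar R^h_{0,n}(\mu_0)$. We shall often use the elementary bound ([12], equation (6)) for the normalizations of two finite measures:

$$|\langle\bar\mu-\bar\mu',\phi\rangle|\le\frac{|\langle\mu-\mu',\phi\rangle|+\|\phi\|\,|\langle\mu-\mu',1\rangle|}{\langle\mu,1\rangle}. \tag{5}$$

**3. A mixing property on the set of regular measures.**

3.1. *Notation and preliminary results.* Let $D'$ be the closed $\rho$-neighborhood of $D$. We fix $0<\rho<1/8$ so small that $f'$ is invertible on $D'$ and $D$ contains the closed $2\rho$-neighborhood of $f(D')$.

For $\delta\le\rho$, a *$\delta$-chain* is a sequence $x=(x_0,\dots,x_n)$ with $x_0\in D'$ whose jumps $w_j=x_j-f(x_{j-1})$ satisfy $|w_j|\le\delta$. Then $x_j\in D$ for $j\ge1$. The sets $f^j(D')$ decrease to $\Lambda$. Hence, for every $\nu>0$, there are $j_0$ and $\delta>0$ such that

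$$\operatorname{dist}(x_j,\Lambda)\le\nu\quad\text{for all $\delta$-chains and all }j\ge j_0. \tag{6}$$

Let $T=T(x)$ be the derivative of $x\mapsto(w_1,\dots,w_n)$. Thus

$$(T\xi)_j=\xi_j-f'(x_{j-1})\xi_{j-1},\qquad(T^*\zeta)_j=\zeta_j-f'(x_j)^*\zeta_{j+1},$$

with $\zeta_0=\zeta_{n+1}=0$. Sequences carry the Euclidean norm unless stated otherwise.

LEMMA 3.1. *There are $\delta_0\in(0,\rho]$ and $c_0>0$ such that $|T^*\zeta|\ge c_0|\zeta|$ for every $\delta_0$-chain of any length.*

PROOF. Along an orbit segment $(z_j)$ in $\Lambda$, the equation $T\xi=w$ has the solution

$$\xi_j=\sum_{i\le j}(f^{j-i})'(z_i)\Pi_iw_i-\sum_{i>j}[(f^{i-j})'(z_j)]^{-1}(I-\Pi_i)w_i.$$

Young's inequality gives $|\xi|\le C|w|$. By duality, $|T^*\zeta|\ge2c_1|\zeta|$ for some $c_1>0$ independent of the segment.

Put $a=1+\sup_{D'}|f'|$ and fix an integer $L\ge2a^2/c_1^2$. Prolong the chain by iterating $f$, and prolong $\zeta$ by zero. By (6) and continuity, for suitable $j_0$ and $\delta_0$, every piece $(x_i,\dots,x_{i+L})$ with $i\ge j_0$ is so close to an orbit segment in $\Lambda$ that $|T^*\zeta|\ge c_1|\zeta|$ for $\zeta$ supported in $(i,i+L]$.

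Suppose that $\zeta$ vanishes up to index $j_0+L$. Apply the last inequality to $\mathbf 1_{(i,i+L]}\zeta$, square, and sum over $i\ge j_0$. Counting the two boundary terms of each window, we get

$$c_1^2L|\zeta|^2\le L|T^*\zeta|^2+a^2|\zeta|^2,$$

so $|T^*\zeta|^2\ge c_1^2|\zeta|^2/2$. For general $\zeta$, the recursion $f'(x_j)^*\zeta_{j+1}=\zeta_j-(T^*\zeta)_j$, with $\zeta_0=0$, bounds the first $j_0+L$ components by $C|T^*\zeta|$. Subtracting these components reduces the claim to the previous case. □

For a unit vector $e\in\mathbb R^m$ and $1\le k\le n$, let $e^{(k)}$ be the sequence equal to $e$ at index $k$ and to zero elsewhere. On $\delta_0$-chains, define the vector field

$$\xi=T^*(TT^*)^{-1}e^{(k)}.$$

Below, $|\nabla^q\cdot|$ is the norm of the $q$th derivative in $x$, with directions $y$ measured by $\max_j|y_j|$.

LEMMA 3.2. *There is $\theta\in(0,1)$ such that, for every $q\ge0$ and uniformly in $n,k,e$,*

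$$|\nabla^q\xi_j|\le C_q\theta^{|j-k|},\qquad|\nabla^q\operatorname{div}\xi|\le C_q.$$

PROOF. The matrix $TT^*$ is block tridiagonal, and $c_0^2\le TT^*\le a^2$. In the series $(TT^*)^{-1}=a^{-2}\sum_l(I-a^{-2}TT^*)^l$, the $l$th power has bandwidth $l$ and norm at most $\theta_0^l$, for some $\theta_0\in(0,1)$. Hence the $(i,j)$ block of the inverse is $O(\theta_0^{|i-j|})$.

The derivatives of $T$ in bounded directions are band matrices with bounded blocks. So each derivative of $T^*(TT^*)^{-1}$ is a finite sum of finite products of matrices with blocks $O(\theta_0^{|i-j|})$. Its blocks are therefore $O(\theta^{|i-j|})$ for any fixed $\theta\in(\theta_0,1)$. This proves the first bound. The second follows by summing the first, at order $q+1$, over $j$. □

The change of variables $x\mapsto(x_0,w)$ preserves volume and turns $\xi$ into $(\xi_0,e^{(k)})$. In these variables, $\operatorname{div}\xi$ is thus the divergence of $\xi_0$ with respect to $x_0$. This has two consequences.

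First, the flow of $\xi$ for a time $t$ adds $te$ to $w_k$ and leaves the other jumps unchanged. It moves $x_j$ by at most $C_0|t|\theta^{|j-k|}$, and it acts on $x_0$ injectively, with Jacobian between $e^{-C_0|t|}$ and $e^{C_0|t|}$.

Second, if $G$ is a Lipschitz function of the chain which vanishes for $x_0\notin D$, then

$$e\cdot\nabla_{w_k}\int G\,dx_0=\int(\xi\cdot\nabla G+G\operatorname{div}\xi)\,dx_0, \tag{7}$$

where the integrals are taken at fixed jumps.

Fix $\delta\le\delta_0$ with $2C_0\delta\le(1-\theta)\rho$, and let $O$ be the closed $\delta/2$-neighborhood of $\Lambda$. By attraction, topological mixing and compactness, for all large $n_0$ every point of $D'$ is joined to every point of $\Lambda$ by a $\delta/4$-chain of length $n_0$. It is then joined to every point of $O$ by a $3\delta/4$-chain. This remains a $\delta$-chain when its intermediate points move by at most $c\delta$. Using (6) as well, we can fix $n_0$ and $0<\sigma\le\delta/6$ with the following properties.

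(a) If the jumps are independent and uniform on $B(0,\delta)$, then for every $x_0\in D'$ the density of $x_{n_0}$ is at least $c$ on $O$.

(b) Every $3\sigma$-chain satisfies $\operatorname{dist}(x_{n_0},\Lambda)\le\delta/4$.

The value of $\sigma$ will be decreased once more in Lemma 3.6, again in terms of $f$ and $D$ only.

3.2. *Mixing estimates.*

DEFINITION 3.3. A kernel is *elementary of size $s$* if it has the form $v\mapsto(e^\psi v)(f(\cdot)+w)$, with $|w|\le s$ and $\|\psi\|_r\le A$. It has *size $s$* if it is a probability mixture of such kernels.

The kernel $R_k$ of the model has size $\sigma$, and $R_k^h$ has size $\sigma+h$. In this subsection, $R_1,R_2,\dots$ are arbitrary kernels of size $3\sigma$. We set $\lambda(g)=\int_Dg\,dx$ and use two classes of functions.

- For $\ell\ge2$, $\mathcal P_\ell$ is the set of $\ell$-Lipschitz probability densities on $E$ that vanish outside $D$. Constants never depend on $\ell$.
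- $\mathcal V$ is the set of functions obtained by applying $j\ge0$ kernels of size $3\sigma$ to some $v>0$ whose logarithm is $\theta^{-j}$-Lipschitz. In particular, $R_{k,n}1\in\mathcal V$.

Let $p$ and $p^+$ be bounded nonnegative functions that vanish outside $D$ and $D'$, respectively. We write $p\prec_kp^+$ if $p(x)\le p^+(x')$ whenever $|x-x'|\le\rho\theta^k$.

LEMMA 3.4. *If $k\ge0$, $p\prec_kp^+$ and $g\in\mathcal V$, then*

$$\langle p,R_{0,k}g\rangle\le C\lambda(g)\langle p^+,R_{0,k}1\rangle,\qquad\lambda(g)\langle p,R_{0,k}1\rangle\le C\langle p^+,R_{0,k}g\rangle. \tag{8}$$

PROOF. Write $g=R_{k,n}v$. If $n-k<n_0$, then $\sup_{D'}g\le C\inf_{D'}g$, and (8) follows from $p\le p^+$. Otherwise put $g'=R_{k+n_0,n}v$. For elementary kernels with data $(\psi_j,w_j)$, let

$$I(p,w)=\int p(x_0)\exp\Big\{\sum_{j=1}^n\psi_j(x_j)\Big\}v(x_n)\,dx_0.$$

Suppose that $w,w'\in B(0,\delta)^n$ differ only at the indices $k+1,\dots,k+n_0$. Change these jumps one at a time along straight segments, using the flows above. The point $x_0$ moves by less than $\rho\theta^k$, so a chain starting in $D$ stays in the domain of the fields. The sum of the displacements of all the $x_j$ is at most $C$, and $x_n$ moves by at most $C\theta^{n-k}$. The Jacobian is bounded above and below. Therefore

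$$I(p,w)\le C\,I(p^+,w'). \tag{9}$$

Now draw the $(\psi_j,w_j)$ independently from the mixtures defining the $R_j$. The $n_0$ likelihood factors in the window are bounded above and below. Obtain $w'$ by adding to $w_{k+n_0}$ an independent uniform point of $B(0,\delta/4)$. By (b), the conditional density of the new $x_{k+n_0}$ is at most $C\mathbf 1_O$. Averaging (9) gives

$$\langle p,R_{0,k}g\rangle\le C\langle p^+,R_{0,k}1\rangle\int_Og'.$$

Next, obtain $w'$ by replacing all the jumps in the window by independent uniform points of $B(0,\delta)$. Then (a), and (9) with $w$ and $w'$ exchanged, give

$$\langle p,R_{0,k}1\rangle\int_Og'\le C\langle p^+,R_{0,k}g\rangle.$$

Apply these two inequalities to the same $g$ with no preceding kernel. Use the pair $\mathbf 1_D\prec_0\mathbf 1_{D'}$ in the first, and the pair $\mathbf 1_{B(z,\rho)}\prec_0\mathbf 1_D$, with $z\in\Lambda$, in the second. They show that $c\lambda(g)\le\int_Og'\le C\lambda(g)$, and (8) follows. □

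The next statement takes the place of (1).

PROPOSITION 3.5. *There are $\varepsilon\in(0,1)$ and $C_*$ such that, for $p\in\mathcal P_\ell$, $k\ge C_*\log\ell$ and $g\in\mathcal V$,*

$$\varepsilon\lambda(g)\le\langle\bar R_{0,k}(p),g\rangle\le\varepsilon^{-1}\lambda(g). \tag{10}$$

*Moreover, for $p\in\mathcal P_\ell$ and all $0\le k\le n$,*

$$\langle\bar R_{0,k}(p),R_{k,n}1\rangle\ge\ell^{-C}\lambda(R_{k,n}1). \tag{11}$$

PROOF. With $\alpha_k=\ell\theta^k$, we have

$$\max(p-\alpha_k,0)\prec_kp\prec_kp+\alpha_k\mathbf 1_{D'}.$$

Since $f$ is a local diffeomorphism near the compact set $D'$,

$$\int_{D'}R_jg\le C\lambda(g)\qquad\text{for all }g\ge0. \tag{12}$$

Let $j\ge1$ satisfy $\alpha_j\lambda(1)\le1/2$, and let $k<j$. If $n\ge j$, the second inequality in (8) and then (12) give

$$\langle p,R_{0,n}1\rangle\ge ce^{-Aj}\lambda(R_{j,n}1)\ge C^{-j}\int_{D'}R_{k,n}1. \tag{13}$$

The inequality between the outer terms also holds for $k\le n<j$, because $e^{-A}\le R_i1\le e^A$. Taking $k=0$ and $j$ of order $\log\ell$, we get

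$$\int_{D'}R_{0,n}1\le\ell^C\langle p,R_{0,n}1\rangle\qquad\text{for all }n. \tag{14}$$

Thus $\alpha_k\int_{D'}R_{0,k}1\le\frac12\langle p,R_{0,k}1\rangle$ for $k\ge C_*\log\ell$, and (8) yields (10). For these $k$, (11) is a consequence of (10). For smaller $k$, use (13) with $j>C_*\log\ell$ of order $\log\ell$, together with $\langle p,R_{0,k}1\rangle\le e^{Ak}$. □

The unstable dimension enters through the following estimate.

LEMMA 3.6. *If $g=R_{0,n}1$ and $B(x,h)\subset D$, then $\int_{B(x,h)}g\le Ch^{m-d}\lambda(g)$.*

PROOF. We may assume that $d<m$, that $h$ is small and, by linearity, that the kernels are elementary. Let $(z_j)$ be an orbit in $\Lambda$, let $Z$ be the range of $\Pi_0$, and let $P$ be the orthogonal projection onto $Z$. Put $\hat T\xi=(P\xi_0,T\xi)$, so that $\hat T^*(e,\zeta)=e^{(0)}+T^*\zeta$ for $e\in Z$.

Given $e\in Z$, let $y_j=(f^j)'(z_0)e$ for $j\le i$, and $y_j=0$ for $j>i$. Then $|y|\le C|e|$. Choose $i$ large, and then $\rho'\le\rho$ and $\sigma$ small, all independently of the orbit. We then have $|Ty|\le c_0|e|/2$ along every $3\sigma$-chain with $|x_0-z_0|\le2\rho'$. The identity $|e|^2=\hat T^*(e,\zeta)\cdot y-\zeta\cdot Ty$ and Lemma 3.1 give

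$$|e|\le C|\hat T^*(e,\zeta)|+\tfrac12c_0|\zeta|,\qquad c_0|\zeta|\le|\hat T^*(e,\zeta)|+|e|.$$

Hence $\hat T\hat T^*\ge c$. This matrix is again block tridiagonal, so the proof of Lemma 3.2 applies to $\xi=\hat T^*(\hat T\hat T^*)^{-1}(e,0)$. This field satisfies

$$T\xi=0,\qquad P\xi_0=e,\qquad\sum_j|\xi_j|+|\operatorname{div}\xi|\le C|e|.$$

Suppose first that $|x-z_0|\le\rho'$, and let $|e|\le c\rho'$. The time-one flow of $\xi$ preserves the jumps. It maps $B(x,h)$ onto a set $B_e\subset B(z_0,2\rho')\subset D$, and $\int_{B(x,h)}g\le C\int_{B_e}g$. Every $x'\in B_e$ satisfies $|P(x'-x)-e|\le h$. The sets $B_e$ are therefore disjoint when $e$ ranges over a $3h$-separated set, which can be chosen with at least $ch^{d-m}$ points. Summing over this set proves the claim for $x$ within $\rho'$ of $\Lambda$.

For general $x$, decrease $\sigma$ and use (6) to find $j_1$ such that every $3\sigma$-chain is within $\rho'$ of $\Lambda$ at time $j_1$. If $n<j_1$, then $c\le g\le C$ and the claim is immediate. Otherwise, the first $j_1$ maps send $B(x,h)$ into a ball $B$ of radius $Ch$ centered within $\rho'$ of $\Lambda$. By (12) and the first case,

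$$\int_{B(x,h)}g\le C\int_BR_{j_1,n}1\le Ch^{m-d}\lambda(R_{j_1,n}1).$$

Finally, $\lambda(R_{j_1,n}1)\le C\lambda(g)$ by (8), applied to $\mathbf 1_{B(z_0,\rho)}\prec_{j_1}\mathbf 1_D$. □

**4. Stability with respect to the initial condition and the bandwidth.** We first estimate the effect of displacing the state. Fix data $(\psi_j,w_j)$ with $\|\psi_j\|_r\le A$, and fix $\iota\in\{0,1\}$. For displacements $y=(y_1,\dots,y_n)$ with $|w_j+y_j|\le3\sigma$, put

$$F(p,\phi;y)=\int p(x_0)\exp\Big\{\sum_{j=1}^n\psi_j(x_j-\iota y_j)\Big\}\phi(x_n)\,dx_0,\qquad x_j=f(x_{j-1})+w_j+y_j.$$

The displacement precedes the correction step if $\iota=0$, and follows it if $\iota=1$.

LEMMA 4.1. *Let $1\le q\le r$. Let $p\ge0$ vanish outside $D$, with derivatives of orders $1,\dots,q$ bounded by $\ell$. Then every partial derivative of $F(p,\phi;\cdot)$ of order $q$ in the variables $y_k,\dots,y_n$ is bounded by*

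$$C\|\phi\|_q\,F(p+\ell\theta^k\mathbf 1_D,1;y).$$

PROOF. Since $x_j-y_j=f(x_{j-1})+w_j$, the integrand is in both cases a function $p(x_0)e^{\Sigma(x)}\phi(x_n)$ of the chain alone. Each term of $\Sigma$ depends on a single $x_j$ and has bounded derivatives up to order $r$. By Lemma 3.2, the function $\xi\cdot\nabla\Sigma+\operatorname{div}\xi$ and its derivatives up to order $r-1$ are bounded uniformly in $n$.

Apply (7) $q$ times. Each application either produces such a factor, or differentiates a factor other than $e^\Sigma$ along a field that is bounded together with its derivatives. A term containing a derivative of $p$ also contains the component $\xi_0$ of one of the fields, or a derivative of that component. This factor is $O(\theta^k)$. □

Let the kernels have size $2\sigma$, let $p\in\mathcal P_\ell$, and put $u=\bar R_{0,k}(p)$ with $1\le k\le n$. Use Lemma 4.1 with $q=\iota=1$ and a single displacement $|y_k|\le\sigma$, and average over the elementary kernels. The displaced kernel has size $3\sigma$ and the same total mass as $R_k$. Also $p+\alpha_k\mathbf 1_D\prec_kp+2\alpha_k\mathbf 1_{D'}$. Hence (8) and (14) give, for $0<\eta\le\sigma$,

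$$|\langle K_\eta*u-u,R_{k,n}\phi\rangle|\le C\eta\,(1+\ell^C\theta^k)\,\|\phi\|_1\,\lambda(R_{k,n}1). \tag{15}$$

THEOREM 4.2. *Let $(R_j)$ and $(R'_j)$ be sequences of kernels of size $2\sigma$, with $R_j=R_j'$ for $j>k$. For $p,p'\in\mathcal P_\ell$ and $n\ge k\ge0$,*

$$|\langle\bar R_{0,n}(p)-\bar R'_{0,n}(p'),\phi\rangle|\le\ell^Ce^{-c\sqrt{n-k}}\,\|\phi\|_1.$$

This rate is slower than the exponential rate of [15]. What we need is its uniformity in the noise and the likelihoods, and the polynomial dependence on $\ell$.

PROOF OF THEOREM 4.2. We may assume that $\|\phi\|_1\le1$, that $k\ge1$ and that $n-k$ is large. Put $\eta=e^{-\sqrt{n-k}}$ and $\mathcal P_*=\mathcal P_{\eta^{-m-2}}$. For $k\le t\le n$, define

$$o_t=\sup_{p_1,p_2\in\mathcal P_*}|\langle\bar R_{t,n}(p_1)-\bar R_{t,n}(p_2),\phi\rangle|\le2.$$

We claim that, for $M=\lceil C\log(1/\eta)\rceil$ with $C$ large, and $t'=t+2M\le n$,

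$$o_t\le(1-c)\,o_{t'}+C\eta. \tag{16}$$

Fix a Lipschitz function $0\le\chi\le1$ that vanishes outside $D$ and equals $1$ within distance $\rho$ of $f(D)$. For $i=1,2$, let $u_i=\bar R_{t,t'}(p_i)$ and $q_i=K_\eta*u_i+\eta\chi$. By (15), (10) and (5),

$$|\langle\bar R_{t,n}(p_i)-\bar R_{t',n}(q_i),\phi\rangle|\le C\eta.$$

If $\chi(y)<1$, then $q_1(y)=q_2(y)=\eta\chi(y)$. If $\chi(y)=1$, put $v=K_\eta(y-\cdot)+\eta$ and $s=t+M$. Then

$$q_i(y)=\frac{\langle\bar R_{t,s}(p_i),R_{s,t'}v\rangle}{\langle\bar R_{t,s}(p_i),R_{s,t'}1\rangle}.$$

The Lipschitz constant of $\log v$ is at most $C\eta^{-m-2}\le\theta^{-M}$, so (10) applies to the numerator and the denominator. Thus $\varepsilon^4q_1\le q_2\le\varepsilon^{-4}q_1$ everywhere. In other words, the Hilbert distance between $q_1$ and $q_2$ is bounded independently of $\eta$.

Let $q_0=\frac12\min(q_1,q_2)$, so that $\frac12\varepsilon^4q_i\le q_0\le\frac12q_i$. The functions $q_0$, $q_1-q_0$ and $q_2-q_0$ have mass at least $c$ and Lipschitz constant at most $C\eta^{-m-1}$. Their normalizations therefore belong to $\mathcal P_*$. Each $\bar R_{t',n}(q_i)$ is a convex combination of $\bar R_{t',n}(q_0)$, with weight at least $\varepsilon^4/2$, and of $\bar R_{t',n}(q_i-q_0)$. This proves (16).

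Iterating (16) gives

$$o_k\le2(1-c)^{\lfloor(n-k)/(2M)\rfloor}+C\eta\le Ce^{-c\sqrt{n-k}}.$$

Finally, convolving $\bar R_{0,k}(p)$ and $\bar R'_{0,k}(p')$ with $K_\eta$ puts them in $\mathcal P_*$. By (15), (11) and (5), this changes the two integrals of $\phi$ at time $n$ by at most $\ell^C\eta$. □

Regularization adds a displacement $hU_k$ at each step, where the $U_k$ are independent with density $K$. This description defines $R_k^h$ and $\mu_n^h$ for all $|h|\le\sigma$, with $\mu_n^0=\mu_n$ and $\mu_n^{-h}=\mu_n^h$. Without observations, the next statement is a smooth response result of the kind found in [11, 16].

THEOREM 4.3. *For either RPF, for $1\le q\le r-1$ and $|h|\le\sigma$,*

$$\sup_n\Big|\frac{d^q}{dh^q}\langle\mu_n^h,\phi\rangle\Big|\le C\|\phi\|_r.$$

*In particular, $\sup_n|\langle\mu_n^h-\mu_n,\phi\rangle|\le Ch^2\|\phi\|_3$.*

PROOF. Let $\|\phi\|_r\le1$, and allow a different bandwidth $h_k\in[-\sigma,\sigma]$ at each step. Put

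$$F_\phi=\langle\mu_0,R_1^{h_1}\cdots R_n^{h_n}\phi\rangle,\qquad\Phi=F_\phi/F_1.$$

Average Lemma 4.1 with $w_k=W_k$ and $y_k=h_kU_k$, and use (14). Every partial derivative of $F_\phi$ or $F_1$ of order at most $r$ is then bounded by $CF_1$. So every such derivative of $\Phi$ is bounded by $C$.

Fix $k_1\le\dots\le k_q$. Consider $\Delta=\Phi-\Phi|_{h_{k_1}=0}$ as a function of $h_{k_1},\dots,h_{k_q}$ alone, on a cube of dimension at most $q$. We have $\|\Delta\|_r\le C$, and Theorem 4.2 gives $\|\Delta\|\le Ce^{-c\sqrt{n-k_1}}$. The interpolation inequality $\|\Delta\|_q\le C\|\Delta\|^{1-q/r}\|\Delta\|_r^{q/r}$ yields

$$|\partial_{h_{k_1}}\cdots\partial_{h_{k_q}}\Phi|\le Ce^{-c\sqrt{n-k_1}}.$$

The $q$th derivative of $\Phi(h,\dots,h)$ is the sum of these terms over all $q$-tuples of indices. At most $q(j+1)^{q-1}$ tuples have smallest index $n-j$, so the sum is bounded uniformly in $n$. The last assertion follows from Taylor's formula with $r=3$, since $\langle\mu_n^h,\phi\rangle$ is even in $h$. □

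**5. Uniform convergence of general particle filters.** In this section the state spaces are arbitrary. The $Q_k$ are Markov kernels from $E$ to $E'$, and the $J_k$ are bounded nonnegative kernels from $E'$ to $E$. We put $R_k=Q_kJ_k$ and assume that $R_k1>0$. Algorithm (4) approximates $\pi_n=\bar R_{0,n}(\mu_0)$. If a normalization constant vanishes, it restarts from an arbitrary distribution. Define

$$H_{k,n}=\frac{R_{k,n}1}{\langle\pi_k,R_{k,n}1\rangle},\qquad G_{k,n}=\frac{J_kR_{k,n}1}{\langle\pi_{k-1},R_{k-1,n}1\rangle},$$

so that $Q_kG_{k,n}=H_{k-1,n}$.

ASSUMPTION F (Forgetting). There are constants $\kappa<\infty$ and $b>0$, and a sequence $(\beta_j)$ with $\bar\beta=\sum_{j\ge0}\beta_j<\infty$, such that for all $k\le n$ and all probability distributions $\mu,\mu'$,

$$G_{k,n}\le\kappa,\qquad H_{k,n}\ge b,\qquad\tfrac12\|\bar R_{k,n}(\mu)-\bar R_{k,n}(\mu')\|\le\beta_{n-k}.$$

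Note that then $\kappa\ge1$ and $H_{k,n}\le\kappa$.

THEOREM 5.1. *Let Assumption* F *hold, and let $L\ge1$ be an integer such that $\kappa\beta_j\le1/2$ for all $j\ge L$. For $\|\phi\|\le1$ and every $N$,*

$$\sup_n\mathbb E|\langle\pi_n^N-\pi_n,\phi\rangle|\le4\bar\beta\sqrt{\frac{\kappa}{bN}}.$$

*If $N\ge N_0:=768\,\kappa L^3\log(8L^2\kappa^Lb^{-2})$, then*

$$\sup_n\mathbb E|\langle\pi_n^N-\pi_n,\phi\rangle|\le9\bar\beta\sqrt{\frac\kappa N}.$$

REMARK 5.2. Consider the IPF under (1), and let $\rho_k=\sup\Psi_k/\inf Q_k\Psi_k$ as in [12]. Then $\varepsilon^2\le H_{k,n}\le\varepsilon^{-2}$ and $G_{k,n}\le\rho_k\varepsilon^{-2}$. Each transition of the signal conditioned on the observations dominates $\varepsilon^2$ times a fixed distribution, so we can take $\beta_j=(1-\varepsilon^2)^j$. The $k$th term in Step 1 below uses only the bound on $G_{k,n}$. The error is therefore at most

$$4\varepsilon^{-2}N^{-1/2}\sum_{k=1}^n(1-\varepsilon^2)^{n-k}\sqrt{\rho_k},$$

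which implies Corollary 5.12 of [12]. This first bound follows classical lines [5]. The point of the theorem is the second bound, from which $b$ has disappeared. Its proof tilts the law of the particle system by the estimated likelihood, a device borrowed from particle MCMC [1].

PROOF OF THEOREM 5.1. Fix $n$. Let $\mathcal F_k$ be generated by the first $k$ samples, and put $a_k=\langle\pi_k^N,H_{k,n}\rangle\ge b$. Set $\Gamma_{k,t}=\prod_{l=k+1}^t\langle\eta_l^N,G_{l,l}\rangle$. Conditioning one step at a time gives the usual unbiasedness identity

$$\mathbb E[\Gamma_{k,t}\langle\pi_t^N,v\rangle\mid\mathcal F_k]=\frac{\langle\pi_k^N,R_{k,t}v\rangle}{\langle\pi_k,R_{k,t}1\rangle}. \tag{17}$$

*Step 1 (Local errors).* Let $m_k=\langle\bar R_{k,n}(\pi_k^N),\phi\rangle$. The error is the sum of the terms $\Delta_k=m_k-m_{k-1}$. Put $\eta=\pi_{k-1}^NQ_k$ and

$$g=\frac{J_kR_{k,n}(\phi-m_{k-1})}{\langle\pi_{k-1},R_{k-1,n}1\rangle}.$$

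Then $\langle\eta,g\rangle=0$, $|g|\le2\beta_{n-k}G_{k,n}$ and $|\Delta_k|\le2\beta_{n-k}$. Moreover $\Delta_k\langle\eta_k^N,G_{k,n}\rangle=\langle\eta_k^N,g\rangle$, even when a restart occurs. Hence

$$a_{k-1}\Delta_k=\langle\eta_k^N-\eta,g\rangle-\Delta_k\langle\eta_k^N-\eta,G_{k,n}\rangle.$$

Since $\langle\eta,G_{k,n}^2\rangle\le\kappa a_{k-1}$, it follows that

$$\mathbb E|\Delta_k|\le4\beta_{n-k}\sqrt{\kappa/N}\;\mathbb E[a_{k-1}^{-1/2}].$$

This proves the first bound. For the second, it suffices to show that $\mathbb E[1/a_k]\le5$.

For $k\le j\le n$, define

$$\Theta_{k,j}=\frac{\langle\pi_k^N,H_{k,j}\rangle}{a_k},\qquad\Theta_k=\max_j\Theta_{k,j}\ge1.$$

Then $1/a_k=\Theta_{k,k}\le\Theta_k$ and $\Theta_0=1$. Also $1/\Theta_{k,j}=\langle\bar R_{k,j}(\pi_k^N),H_{j,n}\rangle$, which differs from $\langle\pi_j,H_{j,n}\rangle=1$ by at most $\kappa\beta_{j-k}$. Thus

$$\Theta_{k,j}\le2\qquad\text{for }j\ge k+L. \tag{18}$$

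*Step 2 (Recovery from any state).* Let $t=k+L\le n$ and $M=\Gamma_{k,t}a_t/a_k$. Since $\Gamma_{k,t}a_t=\Gamma_{k,t-1}\langle\eta_t^N,G_{t,n}\rangle$, we have $M\le\kappa^L/b$. By (17) and (18),

$$\mathbb E[M\mid\mathcal F_k]=1,\qquad\mathbb E[M\Theta_{t,j}\mid\mathcal F_k]=\Theta_{k,j}\le2\qquad(t\le j\le n).$$

By (18) again, $\Theta_t\le2+\sum_{j<t+L}\Theta_{t,j}$, so $\mathbb E[M\Theta_t\mid\mathcal F_k]\le4L$. Markov's inequality gives $\mathbb E[M\mathbf 1_{\{\Theta_t\le8L\}}\mid\mathcal F_k]\ge1/2$. Therefore

$$\mathbb P[\Theta_t\le8L\mid\mathcal F_k]\ge p_*:=\frac b{2\kappa^L}.$$

*Step 3 (Persistence).* Suppose that $\Theta_k\le8L$, and put $\tau=1/(4L)$. Let $k<i\le\min(k+L,n)$. On the event $\{\Theta_{i-1}\le16L\}$ we have $a_{i-1}\ge1/(16L)$. On this event, by Chernoff's bounds for variables in $[0,\kappa]$, each of the inequalities

$$\langle\eta_i^N,G_{i,n}\rangle\ge(1-\tau)a_{i-1},$$

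$$\langle\eta_i^N,G_{i,j}\rangle\le(1+\tau)\max(\Theta_{i-1,j},1)\,a_{i-1}\qquad(i\le j<k+2L,\ j\le n)$$

fails with conditional probability at most $e^{-N/(768\kappa L^3)}$. When they all hold, for these $j$,

$$\max(\Theta_{i,j},1)\le\frac{1+\tau}{1-\tau}\max(\Theta_{i-1,j},1).$$

The remaining $j$ are covered by (18), and $((1+\tau)/(1-\tau))^L\le2$. Put $q_*=2L^2e^{-N/(768\kappa L^3)}$. By induction on $i$, outside an event of conditional probability at most $q_*$, we have $\Theta_i\le2\Theta_k$ throughout the block. If $k+L\le n$, then outside the same event $\Theta_{k+L}\le4$, by (18) at times $k$ and $k+L$.

*Step 4 (Conclusion).* Since $\Theta_0=1$, Step 3 gives $\mathbb P[\Theta_k>2]\le q_*$ for $k<L$. Steps 2 and 3 give

$$\mathbb P[\Theta_{k+L}>8L]\le q_*+(1-p_*)\,\mathbb P[\Theta_k>8L].$$

Hence $\mathbb P[\Theta_k>8L]\le q_*/p_*$ for all $k\le n$. One more use of Step 3 yields $\mathbb P[\Theta_k>4]\le2q_*/p_*$. Consequently $\mathbb E[1/a_k]\le4+2q_*/(p_*b)$, which is at most $5$ for $N\ge N_0$. □

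**6. Convergence rates for regularized particle filters.**

6.1. *Upper bounds.* We return to the model of Section 2. For $s\ge1$, let $\omega_1,\dots,\omega_s$ be the Richardson weights, defined by $\sum_i\omega_i=1$ and $\sum_i\omega_ii^{2j}=0$ for $1\le j<s$. Define the signed measure

$$\mu_n^{N,h,s}=\sum_{i=1}^s\omega_i\,\mu_n^{N,ih}.$$

For $s=1$ this is the RPF itself.

THEOREM 6.1. *Let Assumptions* H, W *and* S$_{2s+1}$ *hold. For the pre-RPF and the post-RPF, for all $N\ge1$ and $0<h\le\sigma/s$,*

$$\sup_n\ \sup_{\|\phi\|_{2s+1}\le1}\mathbb E|\langle\mu_n^{N,h,s}-\mu_n,\phi\rangle|\le C\Big[h^{2s}+\frac{\log^{9/2}(1/h)}{\sqrt{Nh^d}}\Big].$$

*In particular, (2) holds under Assumptions* H, W *and* S$_3$.

COROLLARY 6.2. *Under the same assumptions, the choice $h=\sigma s^{-1}N^{-1/(4s+d)}$ gives an error of at most $C(\log2N)^{9/2}N^{-2s/(4s+d)}$, uniformly in time.*

PROOF OF THEOREM 6.1. The function $h\mapsto\langle\mu_n^h,\phi\rangle$ is even. So Theorem 4.3 and Taylor's formula give

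$$\Big|\sum_i\omega_i\langle\mu_n^{ih},\phi\rangle-\langle\mu_n,\phi\rangle\Big|\le Ch^{2s}.$$

It remains to compare $\mu_n^{N,h}$ with $\mu_n^h$ for $0<h\le\sigma$. We check Assumption F for $R_k=R_k^h$. The two state spaces are $D$ and the closed $\sigma$-neighborhood of $f(D)$.

By Lemma 3.6 and (11),

$$J_kR_{k,n}1(x)\le Ch^{-m}\int_{B(x,h)}R_{k,n}1\le Ch^{-d}\lambda(R_{k,n}1)\le Ch^{-d}\langle\mu_{k-1}^h,R_{k-1,n}1\rangle.$$

We can therefore take $\kappa=Ch^{-d}$.

For $x\in D$, the measure $R_k(x,\cdot)$ has mass in $[e^{-A},e^A]$. Its density vanishes outside $D$, is at most $Ch^{-m}$, and is $Ch^{-m-1}$-Lipschitz in both variables. Thus $\bar R_k(\mu)\in\mathcal P_\ell$, with $\ell=Ch^{-m-1}$, for every probability distribution $\mu$ on $D$. By (11), for $k<n$ and $x\in D$,

$$h^C\lambda(R_{k+1,n}1)\le R_{k,n}1(x)\le Ch^{-m}\lambda(R_{k+1,n}1).$$

So we can take $b=h^C$.

Finally, let $n-k\ge2$ and $\|\phi\|\le1$. Then

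$$\langle\bar R_{k,n}(\mu),\phi\rangle=\frac{\langle u,R_n\phi\rangle}{\langle u,R_n1\rangle},\qquad u=\bar R_{k+1,n-1}(\bar R_{k+1}(\mu)).$$

The denominator is at least $e^{-A}$. The functions $R_n\phi$ and $R_n1$ are bounded and $Ch^{-m-1}$-Lipschitz on $D$, and they extend to $E$ with the same bounds. By Theorem 4.2 we can take $\beta_j=\min(1,h^{-C}e^{-c\sqrt j})$.

It follows that $\bar\beta\le C\log^2(1/h)$, and that we can choose $L\le C\log^2(1/h)$. Then $N_0\le Ch^{-d}\log^9(1/h)$. For $N\ge N_0$, Theorem 5.1 bounds the sampling error by $C\log^2(1/h)/\sqrt{Nh^d}$. For $N<N_0$, it is at most $2\le2\sqrt{N_0/N}$. Both bounds have the required form. □

6.2. *Optimality of the exponent.* The lower bound below holds even after averaging over observations generated by the model. We write $\mathbf E$ for this full expectation.

THEOREM 6.3. *Let $d\ge1$ and $\nu>0$. There are a smooth function $\phi$ and a noise-free model of unstable dimension $d$, satisfying Assumption* H *and every Assumption* S$_r$ *uniformly in the observations, such that the post-RPF satisfies*

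$$\inf_{h\ge0}\ \sup_n\mathbf E|\langle\mu_n^{N,h}-\mu_n,\phi\rangle|\ge cN^{-2/(4+d)-\nu}$$

*for all large $N$.*

PROOF. We may assume that $\nu<2/(4+d)$. Take $E=D=\mathbb T^d$, $f(x)=2x$, $\mu_0$ uniform and $\phi(x)=\cos2\pi x^1$. For a small $\tau<1/20$, choose a smooth symmetric function $0<\gamma\le1$ such that

$$\gamma(v)=1\ \text{ if }|v|_\infty\le\tfrac1{10}+\tau,\qquad\gamma(v)\le\tau\ \text{ if }|v|_\infty\ge\tfrac1{10}+2\tau.$$

Let $Y_k=X_k+V_k$, where the $V_k$ are independent with density proportional to $\gamma$. Thus $\Psi_k=\gamma(Y_k-\cdot)$. The number

$$\omega=\min\big\{\mathbf P[|V_1|_\infty\le\tfrac1{10}],\ (1+2^d\tau)^{-1}\big\}$$

tends to $1$ as $\tau\to0$. Fix $\tau$ so that $\omega\ge2^{-\nu/2}$ and $\mathbf E\phi(V_1)>0$. Constants may now depend on $\gamma$ and $\tau$.

*Large bandwidths.* Suppose that $h>N^{-1/(4+d)}$. We have $K_h*\phi=\hat K(h)\phi$, where

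$$\hat K(h)=\int K(u)\cos(2\pi hu^1)\,du\le1-c\min(h,1)^2.$$

Also $\langle\mu_1,\phi\rangle=\phi(Y_1)\,\mathbf E\phi(V_1)$. At time $1$, the mean error is therefore at least $c\min(h,1)^2-CN^{-1/2}$. For large $N$ this is at least $cN^{-2/(4+d)}$.

*Small bandwidths.* Suppose that $h\le N^{-1/(4+d)}$. Let $n$ be the largest integer with $2^n\le c_1N^{1/(4+d)}$, where $c_1<1$ is chosen below, and put $\kappa=2^{nd}$. Then $h\le c_12^{-n}$ and $\omega^n\ge N^{-\nu/2}$, and $\kappa/N$ is of exact order $N^{-4/(4+d)}$.

We use the notation of Section 5 with $R_k=R_k^h$. For $k\le j\le n$, the function $\log R_{k,j}1$ is $C2^n$-Lipschitz. Hence $R_{k,j}1\le C\kappa\,\lambda(R_{k,j}1)$, and (11) gives $G_{k,j}\le C\kappa$.

The sum of $\Psi_k$ over the $2^d$ preimages of a point is at most $1+2^d\tau$. So a correction, a regularization and an application of $f$ together multiply the supremum of a density by at most $(2^d\omega)^{-1}$. Therefore

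$$Z_n:=\langle\mu_0,R_{0,n}1\rangle\le(\kappa\omega^n)^{-1}.$$

Put $\mathcal E=\langle\mu_n^{N,h}-\mu_n,\phi\rangle$ and $\tilde\phi=\phi-\langle\mu_n,\phi\rangle$. By (17),

$$\mathbb E[\Gamma_{0,n}\mathcal E\mid\mathcal F_1]=\langle\eta_1^N,g\rangle,\qquad g=J_1R_{1,n}\tilde\phi/Z_n.$$

Here $|g|\le C\kappa$ and $|\lambda(g)|\le2$, and $\eta_1^N$ comes from a uniform sample.

Work on the event $\mathcal A=\{|V_k|_\infty\le1/10\text{ for all }k\le n\}$. The oscillation of $\phi$ on any cube of side $\tau$ is bounded below. So there is $z$ with $|z-X_n|_\infty\le\tau/2$ and $|\tilde\phi(z)|\ge2c_2$, where $c_2>0$ depends only on $\tau$. The points $z_k=X_k+2^{k-n}(z-X_n)$ form an orbit of $f$. A regularized trajectory that starts within $c_12^{-n}$ of $z_1$ stays within $2c_1$ of this orbit up to time $n$. For small $c_1$, all its likelihoods equal $1$, and at its end $\tilde\phi$ has the sign of $\tilde\phi(z)$ and modulus at least $c_2$.

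Thus $|g|\ge c_2\kappa\omega^n$ on a set of volume at least $c/\kappa$. For large $N$, the variance $v$ of $g$ under the uniform law satisfies

$$v\ge c\kappa\omega^{2n},\qquad\|g-\lambda(g)\|^2\le Nv.$$

The centered average $S=\langle\eta_1^N,g\rangle-\lambda(g)$ then has $\mathbb ES^2=v/N$ and $\mathbb ES^4\le4v^2/N^2$. Hölder's inequality gives $\mathbb E|S|\ge\frac12\sqrt{v/N}$, and so

$$\mathbb E|\Gamma_{0,n}\mathcal E|\ge\mathbb E|\langle\eta_1^N,g\rangle|\ge\tfrac12\mathbb E|S|\ge c\,\omega^n\sqrt{\kappa/N}. \tag{19}$$

It remains to remove $\Gamma_{0,n}$, by a variance bound of the type given in [4]. For $j\le n$, the variables $M_k=\Gamma_{0,k}\langle\pi_k^N,H_{k,j}\rangle$ form a martingale from $M_0=1$ to $M_j=\Gamma_{0,j}$. Its $k$th increment has conditional variance at most $C(\kappa/N)\Gamma_{0,k-1}M_{k-1}$. By the Cauchy–Schwarz inequality, the finite number $v_*=\max_{j\le n}\mathbb E\Gamma_{0,j}^2$ satisfies $v_*\le1+Cn\kappa v_*/N$. Hence $\mathbb E(\Gamma_{0,n}-1)^2\le Cn\kappa/N$ for large $N$.

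Since $|\mathcal E|\le2$, we have $|\Gamma_{0,n}\mathcal E|\le2|\mathcal E|+4(\Gamma_{0,n}-1)^2$. With (19) this gives, on $\mathcal A$ and for large $N$,

$$\mathbb E|\mathcal E|\ge c\,\omega^n\sqrt{\kappa/N}-Cn\kappa/N\ge cN^{-2/(4+d)-\nu/2}.$$

The result follows because $\mathbf P[\mathcal A]\ge\omega^n\ge N^{-\nu/2}$. □

REMARK 6.4. In this example the IPF does not converge uniformly in time at all. For fixed $N$, at each step all particles select the same parent with probability bounded below, and they then coincide forever. The integral of $e^{2\pi ix^1}$ against the IPF thus eventually has modulus one. On the other hand, the Lipschitz constants $l_n$ of the log-densities of $\mu_n$ satisfy $l_n\le l_{n-1}/2+A$. These densities are therefore uniformly bounded, and $|\langle\mu_n,e^{2\pi ix^1}\rangle|\le1-c$.
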